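# Compressed Factorization in Polynomial Time: A Measurement Threshold at $r+k\sqrt r$

Claude

*Autonomous unpublished manuscript*

## Abstract

How many measurements per sample does an efficient algorithm need to recover a low-rank matrix with sparse factors? Let $M=WH$, where $W$ has $r$ columns with $k$ non-zero entries each, and suppose we observe $PM$ for a Gaussian matrix $P$ with $d$ rows. Up to logarithms, $d\approx r+k$ determines $M$, while standard sparse recovery needs $d\approx rk$. We show that a semidefinite program recovers $M$ to any fixed accuracy from $d\approx r+k\sqrt r$ measurements when $H$ is well conditioned. The guarantee holds for every sparse $W$ simultaneously and tolerates adversarial noise. With time $n^{O(t)}$, the requirement falls to $r+k+k\sqrt{r/t}$. Under a deterministic overlap condition on $W$, linear programming recovers the factors exactly at $d\approx r+k\sqrt r$. We prove a lower bound against low-degree polynomials that matches the whole trade-off. We also show that the exponent of $r$ in our polynomial-time guarantee is optimal under the bipartite planted clique conjecture.

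## 1 Introduction

We study data that is available only through random projections. The columns of $M\in\mathbb R^{n\times m}$ are samples, and we observe $\tilde M=PM$ for a known $P\in\mathbb R^{d\times n}$. The data factors as $M=WH$, where $H\in\mathbb R^{r\times m}$ and every column of $W\in\mathbb R^{n\times r}$ is $k$-sparse. In gene expression analysis, for instance, a column of $W$ is a module of $k$ genes, each sample mixes $r$ modules, and $d$ is the cost of measuring one sample.

A sample can have $rk$ non-zero entries, so recovering the samples one at a time requires $d\gtrsim rk$. Sharan, Tai, Bailis and Valiant [1] proposed factorizing $\tilde M$ first and then running sparse recovery on the factors. For random $W$ and sparse binary $P$, they proved that $(PW)H$ is the sparsest factorization of $\tilde M$ once $d\gtrsim(r+k)\log n$.

Their theorem concerns noiseless data with random factors, and it does not provide an algorithm for finding the sparsest factorization. This leaves a basic question: *how much of the saving from $rk$ to $r+k$ is available to an efficient algorithm, when the factors are arbitrary and the measurements are noisy?*

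**Contributions.** We answer this question for Gaussian measurements. Our main result assumes nothing about $W$ except sparsity.

**Theorem 1 (informal).** *If $d\gtrsim\varepsilon^{-2}(r+k\sqrt r\log n)$, a polynomial-time algorithm recovers every $M=WH$ with Frobenius error at most $\varepsilon\|W\|_F\|H\|$ plus a constant times the noise. In time $n^{O(t)}$, the term $k\sqrt r$ can be replaced by $k+k\sqrt{r/t}$, up to logarithms.*

If $H$ has full row rank and bounded condition number, this is a relative error of $O(\varepsilon)$. To our knowledge, no efficient algorithm was known to improve polynomially on $rk$ for arbitrary sparse factors.

For arbitrary $W$ the factors need not be unique, so Theorem 1 recovers their product. Any factorization method for uncompressed data can then be applied. When the columns of $W$ do not overlap too much, we recover the factors themselves.

**Theorem 2 (informal).** *Suppose $W$ is well conditioned, and each column is spread over its support and lies mostly on rows used by no other column. If $d\gtrsim r+k\sqrt r\log n$, then $n$ linear programs recover $W$ and $H$ exactly, for any $H$ of full row rank.*

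Two lower bounds indicate that the factor $\sqrt r$ is inherent.

**Theorems 3 and 4 (informal).** *When $d\ll k\sqrt{r/D}$, polynomials of degree $D$ cannot distinguish $PM$ from noise independent of $P$. Under the bipartite planted clique conjecture, no polynomial-time algorithm attains the full guarantee of Theorem 1 with $k\sqrt r$ replaced by $kr^{1/2-\gamma}$.*

For example, when $r=k$, about $k$ measurements suffice given unlimited time, standard sparse recovery uses $k^2$, and the polynomial-time threshold is $k^{3/2}$. We also show, under a hypothesis on planted sparse vectors, that no choice of measurement matrix permits efficient exact recovery of all inputs at $d\approx r+k$ (Proposition 1).

## 2 Related Work

Most work on simultaneously sparse and low-rank matrices assumes that all factors share one small support [2, 3, 4]. That support has size $rk$ in our setting, and fewer than $rk$ rows in $P$ cannot determine every matrix on it. Richard, Obozinski and Vert [5] allow different supports, but use a norm that is intractable to compute. Chaudhry and Rebrova [6] compare the optima of compressed and uncompressed nonnegative factorization problems, without a guarantee of finding them efficiently.

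Dasarathy et al. [7] recover a matrix $X$ with evenly distributed non-zeros from $PXP^\top$, with $d^2$ close to the number of non-zeros. Since $WW^\top$ has at most $rk^2$ non-zeros, this suggests the scale $k\sqrt r$. However, we do not observe $PWW^\top P^\top$, and $MM^\top$ can have $(rk)^2$ non-zeros.

Our relaxation descends from semidefinite programming for sparse PCA [8] and its application to $WW^\top$ by Bach, Mairal and Ponce [9]. The reduction from $k$-sparse to $t$-sparse vectors was used to certify restricted isometry by Koiran and Zouzias [10]. Related time trade-offs are known for sparse PCA [11]. Our main lemma is a matrix version of the low $M^*$ estimate [12]. The linear programs in Theorem 2 adapt those of Spielman, Wang and Wright [13] to compressed data.

Our lower bounds use the low-degree framework [14] and planted clique techniques from [15, 16, 17]. Kelner et al. [18] previously turned a planted sparse dependency into hardness of regression, which is similar in spirit to Proposition 1.

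## 3 Compressed Factorization

**Notation.** We write $A_i$ and $A^i$ for the $i$th column and row of $A$. The norms $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change between uses. A standard Gaussian matrix has independent $N(0,1)$ entries. The width of a set of matrices is $w(\mathcal A)=\mathbb E\sup_{A\in\mathcal A}\langle\Gamma,A\rangle$, with $\Gamma$ standard Gaussian. As usual, we ignore numerical precision in convex programming and Gaussian sampling.

**Background.** We use the following standard facts [19].

- **(G1)** An $L$-Lipschitz function of a standard Gaussian matrix exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$.
- **(G2)** A $d\times q$ standard Gaussian matrix with $q\le d$ has $\mathbb E\sigma_{\min}\ge\sqrt d-\sqrt q$ and $\mathbb E\sigma_{\max}\le\sqrt d+\sqrt q$. A $t\times q$ standard Gaussian $\Gamma$ satisfies $\|\Gamma\Gamma^\top-qI\|\le C(\sqrt{q(t+u)}+t+u)$ with probability at least $1-2e^{-u}$.
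- **(G3)** (Sudakov) A bounded set $\mathcal A$ contains a Frobenius $\delta$-net of size at most $\exp(Cw(\mathcal A)^2/\delta^2)$.
- **(G4)** (Sudakov–Fernique) If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.

**Measurement Matrices.** The rows of $P$ are independent $N(0,\Sigma/d)$ vectors. The main case is $\Sigma=I$. The algorithm does not need to know $\Sigma$. We observe $\tilde M=PM+E$ and know a bound $\eta\ge\|E\|_F$.

**Low-Rank Matrix Recovery.** Fix $2\le t\le k$ and put $\alpha=(t-1)/(k-1)$. Let $\mathcal C_t$ be the cone of $n\times n$ matrices $X\succeq0$ that can be written as
$$\alpha X+(1-\alpha)\operatorname{Diag}(X)=\sum_{T\subseteq[n],\,|T|=t}X_T,$$
where each $X_T\succeq0$ is supported on $T\times T$. Here $\operatorname{Diag}(X)$ is the diagonal part of $X$. If $m<r$, we pad the data with zero columns.

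> **Algorithm 1: Compressed Matrix Recovery**
>
> **Input:** $\tilde M$, $P$, and parameters $r,k,t,\eta$.
>
> 1. Let $V\in\mathbb R^{m\times r}$ contain the top $r$ right singular vectors of $\tilde M$.
> 2. Minimize $\operatorname{tr}X$ over $X\in\mathcal C_t$ and $Z\in\mathbb R^{n\times r}$, subject to $ZZ^\top\preceq X$ and $\|PZ-\tilde MV\|_F\le\eta$.
> 3. Output $\hat M=ZV^\top$.

By Schur complements, step 2 is a semidefinite program of size $\mathrm{poly}(n^t,d,r)$.

**Exact Factorization.** For noiseless data and even $d$, split $P$ into halves $P',P''$, and split $\tilde M$ correspondingly. Multiply all four matrices by $\sqrt2$.

> **Algorithm 2: Exact Compressed Factorization**
>
> **Input:** $\tilde M$, $P$, and $k$.
>
> 1. For each $i\in[n]$, minimize $\|x\|_1$ over $x\in\mathbb R^n$ and $a\in\mathbb R^m$, subject to $P''x=\tilde M''a$ and $(P'_i)^\top\tilde M'a=1$.
> 2. Let $\hat W$ consist of the $k$-sparse solutions $x$, keeping one from each class of scalar multiples.
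> 3. Output $\hat W$ and $\hat H=(P\hat W)^+\tilde M$.

## 4 Theoretical Guarantees

### 4.1 Sparse Matrix Factorization

**Theorem 1.** *Let $2\le t\le k\le n$ and $d\ge8r$, and define*
$$d_t=r+k\sqrt{\frac{r\log n}{t}}+k\log n\,\log(2r).$$
*With probability at least $1-Ce^{-cd}$ over $P$, the following holds simultaneously for every $W\in\mathbb R^{n\times r}$ with $k$-sparse columns, every $H$, and every $E$ with $\|E\|_F\le\eta$. Given $\tilde M=PWH+E$, Algorithm 1 returns $\hat M$ satisfying*
$$\|\Sigma^{1/2}(\hat M-WH)\|_F\le24\eta+C\sqrt{\frac{\|\Sigma\|\,d_t}{d}}\;\|W\|_F\|H\|.$$

The choice $t=2$ runs in polynomial time and has $d_2=O(r+k\sqrt r\log n)$. The choice $t=k$ has $d_k=O(r+k\log n\log(2r))$.

Suppose $\Sigma=I$. If $H$ has full row rank, then $\|W\|_F\|H\|\le\operatorname{cond}(H)\|WH\|_F$, which gives the relative error claimed in the introduction. Data of the form $WH+N$ is also covered, because $\|PN\|_F\le2\|N\|_F$ with high probability for any fixed $N$. The theorem extends to random sign matrices (Appendix A.3).

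The second error term, with its decay $d^{-1/2}$, is unavoidable in a uniform guarantee. If $d<\min(n,rk)$, every $P$ has a non-zero kernel vector $z$ with at most $d+1$ non-zeros. Cut $z$ into $j=\lceil(d+1)/k\rceil$ disjoint pieces. This writes $z=WH$ with $\|z\|_2=\|W\|_F\|H\|/\sqrt j$, and $z$ has the same measurements as $-z$.

*Proof sketch.* The error $\Delta=\hat M-M$ has rank at most $2r$, is nearly annihilated by $P$, and satisfies $\Delta\Delta^\top\preceq X$ for some $X\in\mathcal C_t$ of small trace. The kernel of $P$ can contain individual directions on which such an $X$ is large. We show that it cannot contain many orthogonal ones.

Shrinking a fixed $q$-dimensional subspace by a large factor has probability $e^{-cqd}$. The size of the family of relevant subspaces is controlled by $\langle X,\Gamma\Gamma^\top\rangle$, where $\Gamma$ is an $n\times q$ Gaussian matrix. The diagonal entries of $\Gamma\Gamma^\top$ are about $q$, while the others are only about $\sqrt q$. For $X\in\mathcal C_2$, this gives roughly $(q+k\sqrt q)\operatorname{tr}X$. Summing over the singular values of $\Delta$ finishes the argument. The full proof is in Appendix A. ∎

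For exact recovery, normalize the columns of $W$ to unit length. Call a row *private* to column $l$ if $W_l$ is the only column that is non-zero there.

**Definition 1.** A matrix $W$ with $k$-sparse unit columns is *$\kappa$-regular* if $\|W\|\le\kappa$ and, for every $l$:

- $\|W_l\|_1\ge\sqrt k/\kappa$;
- column $l$ has more than $k/2$ private rows, and these carry at least $4/5$ of $\|W_l\|_1$.

**Theorem 2.** *Let $\Sigma=I$ and $E=0$. Fix a $\kappa$-regular $W$ and any $H$ of full row rank. If $d\ge C(r+\kappa^4k\sqrt r\log n)$, then with probability at least $1-1/n$, Algorithm 2 returns $W$ and $H$ exactly, up to permutation and scaling.*

The proof is in Appendix B. As an example, take the random supports of [1], with Gaussian or absolute Gaussian values, $k\ge C\log n$ and $n\ge Crk$. The scalar and matrix Chernoff bounds show that $W$ is then $O(\sqrt{\log n})$-regular with high probability.

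### 4.2 Computational Lower Bounds

Our first bound concerns noiseless data and $\Sigma=I$. Divide $[n]$ into $r$ equal blocks. Let $W_l$ be a uniform unit vector on a uniform $k$-subset of block $l$, and let $H$ be a uniform $r\times r$ orthogonal matrix. For a $d\times n$ standard Gaussian $G$, let $\mathcal P$ be the law of $(G,GWH)$. Let $\mathcal Q$ be the law of $(G,Y)$, where $Y$ is an independent $d\times r$ standard Gaussian matrix.

**Theorem 3.** *Let $n\ge r^2k^2$, $d\ge r+k$ and $D\le c\,k^2r/d^2$. Every polynomial $f$ of degree at most $D$ satisfies*
$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|\le\frac{Crk}{\sqrt n}\sqrt{\operatorname{Var}_{\mathcal Q}f}.$$

An estimator with $\|\hat M-M\|_F\le\frac12\|M\|_F$ would distinguish these laws. One runs it on half of the rows and checks its predictions on the other half. The degree $k^2r/d^2$ matches the value of $t$ required by Theorem 1, up to logarithms.

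Low-degree bounds do not rule out all algorithms [20, 21], so we also give a reduction.

**Conjecture 1 (bipartite planted clique [17]).** Let $m$ and $N$ be polynomially related, with $s=o(\sqrt m)$ and $k=o(\sqrt N)$. No randomized polynomial-time test has constant advantage in distinguishing a uniform binary $m\times N$ matrix from one in which a random $s\times k$ submatrix is set to all ones.

**Theorem 4.** *Assume Conjecture 1. For every $C_0\ge1$ there is a $K$ with the following property. Fix $a>0$ and $0<\gamma<1/2$. Let $r\to\infty$ through multiples of $4$, with $k=\lceil r^a\rceil$, $n=rk^3$ and $r\le d\le kr^{1/2-\gamma}$.*

*Then no polynomial-time algorithm with input $(P,\tilde M,r,k,\eta)$ has the following guarantee: for every $I\preceq\Sigma\preceq KI$, every $W$ with $k$-sparse columns and every $H$, with probability at least $1/2$,*
$$\|\Sigma^{1/2}(\hat M-WH)\|_F\le C_0\big(\eta+\|W\|_F\|H\|\big)\quad\text{for all }\|E\|_F\le\eta.\tag{1}$$

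Theorem 1 achieves (1) with $C_0=24$ whenever $d\ge CKd_2$, so its exponent is optimal under the conjecture. The reduction uses both the noise and the unknown covariance. Theorem 3 uses neither.

Finally, we ask whether a different measurement matrix could reach $d\approx r+k$ efficiently. Here algorithms use exact real arithmetic and comparisons, and we suppress integer rounding.

**Conjecture 2 (planted sparse vector).** Fix $0<\gamma<1/6$, and let $k=n^{5/6+\gamma}$ and $\rho=n^{2/3}$. Let $v\in\mathbb R^n$ have Gaussian entries on a random support of size $k$. No polynomial-time test has constant advantage in distinguishing a uniform $(\rho+1)$-dimensional subspace from the span of $v$ and $\rho$ independent Gaussian vectors.

These parameters lie beyond the threshold $k\rho/n\approx\sqrt n$ for spectral methods [22]. Continuous values are important, since lattice reduction solves discrete versions [20].

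**Proposition 1.** *Assume Conjecture 2, and let $r=\rho n/k+1\le k$. Let $P$ be drawn from any efficiently samplable distribution on matrices with $d\le n/2$ rows. No polynomial-time algorithm recovers each $M=WH$, with $k$-sparse columns in $W$ and invertible $H$, exactly from $(P,PM)$ with probability at least $1/2$.*

Thus exact recovery of arbitrary inputs needs nearly $(r+k)^{6/5}$ measurements in this regime. This applies in particular to the sparse binary matrices of [1]. The three lower bounds are proved in Appendix C.

### 4.3 Tensor Decomposition

Let $\mathcal T=\sum_{l=1}^rA_l\otimes B_l\otimes C_l\in\mathbb R^{n\times m_1\times m_2}$ be compressed along its first mode, with each $A_l$ being $k$-sparse. Its unfolding is $AH$, where row $l$ of $H$ is $B_l\otimes C_l$. Hence Theorem 1 applies for arbitrary $B$ and $C$. Theorem 2 gives the following, since each recovered row of $H$ determines $B_l$ and $C_l$ up to scaling.

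**Corollary 1.** *Let $A$ be $\kappa$-regular, let the matrices $B_lC_l^\top$ be linearly independent, and let $P$ be as in Theorem 2. With probability at least $1-1/n$, all $r$ components are recovered exactly in polynomial time.*

This allows ranks up to $m_1m_2$. The tensor result of [1] uses fewer measurements, but requires $r\le\min(m_1,m_2)$.

## 5 Discussion and Conclusion

Decoding the samples jointly reduces the measurement cost from $rk$ to about $r+k\sqrt r$ in polynomial time, for all sparse $W$. Our lower bounds indicate that, for Gaussian measurements, the remaining gap to $r+k$ is computational.

Two questions remain open. Our upper bounds do not cover sparse binary measurement matrices. We also do not know whether *exact* recovery of arbitrary inputs is possible in polynomial time with polynomially fewer than $rk$ measurements.

## A Proof of Theorem 1

### A.1 Low-Rank Matrices Near a Random Kernel

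The main step does not depend on sparsity. For a compact set $\mathcal X$ of positive semidefinite $n\times n$ matrices, define
$$\psi_{\mathcal X}(q)=\mathbb E\max_{X\in\mathcal X}\operatorname{tr}(\Gamma^\top X\Gamma),\qquad\Gamma\in\mathbb R^{n\times q}\text{ standard Gaussian}.$$
Throughout this appendix, $G$ is a $d\times n$ standard Gaussian matrix.

**Lemma 1.** *Let $\rho\le d/4$. Let $\varphi\ge\psi_{\mathcal X}$ be positive, with $\varphi(q)/q$ non-increasing. With probability at least $1-Ce^{-cd}$, every $\Delta$ of rank at most $\rho$ with $\Delta\Delta^\top\preceq X$ for some $X\in\mathcal X$ satisfies*
$$\|\Delta\|_F^2\le\frac{64}{d}\|G\Delta\|_F^2+\frac Cd\sum_{q=1}^\rho\frac{\varphi(q)}q.$$

We first prove two auxiliary lemmas.

**Lemma 2.** *If $\mathcal D$ is a set of $n\times j$ matrices with operator norm at most $a$, then*
$$\mathbb E\sup_{D\in\mathcal D}\|GD\|_*\le\sqrt2\,\big(w(\mathcal D)+aj\sqrt d\big).$$

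*Proof.* We have $\|GD\|_*=\sup_V\langle G,VD^\top\rangle$, where $V\in\mathbb R^{d\times j}$ ranges over $\|V\|\le1$. Moreover,
$$\|VD^\top-V'D'^\top\|_F^2\le2\|D-D'\|_F^2+2a^2\|V-V'\|_F^2.$$
Apply (G4) with the comparison process $\sqrt2(\langle\Gamma,D\rangle+a\langle\Gamma',V\rangle)$, where $\Gamma,\Gamma'$ are independent. Finally, $\mathbb E\|\Gamma'\|_*\le\sqrt j\,\mathbb E\|\Gamma'\|_F\le j\sqrt d$. ∎

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $q\le d/4$, and let $\mathcal U$ be a set of $n\times q$ matrices with orthonormal columns such that*
$$\omega:=\mathbb E\sup_{U\in\mathcal U}\|\Gamma^\top U\|_*\le c_0q\sqrt d,$$
*where $\Gamma$ is $n\times q$ standard Gaussian. With probability at least $1-2e^{-qd/512}$, every $U\in\mathcal U$ satisfies $\|GU\|_F^2\ge qd/64$.*

*Proof.* Put $\delta=1/50$. Since $w(\mathcal U)\le\omega$, (G3) gives a $\delta^2\sqrt q$-net $\mathcal N\subseteq\mathcal U$ of size at most $e^{qd/64}$, provided $c_0$ is small.

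*Points of the net.* For fixed $U'$, the matrix $GU'$ is standard Gaussian, so (G2) gives $\mathbb E\|GU'\|_*\ge q\sqrt d/2$. The map $G\mapsto\|GU'\|_*$ is $\sqrt q$-Lipschitz. By (G1) and a union bound, except with probability $e^{-qd/64}$,
$$\|GU'\|_*\ge q\sqrt d/4\quad\text{for all }U'\in\mathcal N.\tag{2}$$

*Differences.* Let $\mathcal D$ be the set of $D=U-U'$ with $U,U'\in\mathcal U$ and $\|D\|_F\le\delta^2\sqrt q$. Such a $D$ has at most $j=\lfloor\delta^2q\rfloor$ singular values larger than $\delta$. Let $O\in\mathbb R^{q\times j}$ contain its top $j$ right singular vectors. Then
$$\|GD\|_*\le\|GDO\|_*+\|GD(I-OO^\top)\|_*.$$
The matrices $DO$ have $j$ columns and operator norm at most $2$. The matrices $D(I-OO^\top)$ have $q$ columns and operator norm at most $\delta$.

For every $q\times q$ matrix $R$ with $\|R\|\le1$,
$$\langle\Gamma,DR\rangle\le\|\Gamma^\top U\|_*+\|\Gamma^\top U'\|_*.$$
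Taking $R=[O,0]$ and $R=I-OO^\top$ shows that both families have width at most $2\omega$. By Lemma 2, for small $c_0$,
$$\mathbb E\sup_{D\in\mathcal D}\|GD\|_*\le\sqrt2\big(4\omega+(2\delta^2+\delta)q\sqrt d\big)\le q\sqrt d/16.$$
This supremum is $\sqrt q$-Lipschitz in $G$. It is therefore at most $q\sqrt d/8$, except with probability $e^{-qd/512}$.

Together with (2), this gives $\|GU\|_*\ge q\sqrt d/8$ for all $U\in\mathcal U$. The lemma follows from $\|GU\|_*\le\sqrt q\,\|GU\|_F$. ∎

*Proof of Lemma 1.* Define the non-increasing sequence $b_q=\varphi(q)/(c_0^2qd)$, and let
$$\mathcal U_q=\{U\in\mathbb R^{n\times q}:U^\top U=I,\ b_qUU^\top\preceq X\text{ for some }X\in\mathcal X\}.$$
For $U\in\mathcal U_q$ and a corresponding $X$,
$$\|\Gamma^\top U\|_*^2\le q\|\Gamma^\top U\|_F^2\le\frac q{b_q}\operatorname{tr}(\Gamma^\top X\Gamma).$$
By Jensen's inequality, each non-empty $\mathcal U_q$ has $\omega\le\sqrt{q\varphi(q)/b_q}=c_0q\sqrt d$. So the conclusion of Lemma 3 holds for all $q\le\rho$ with probability at least $1-Ce^{-cd}$. Assume that it does.

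For $u>0$, let $q(u)$ be the number of singular values of $\Delta$ whose square exceeds $u$. Let $U(u)$ contain the corresponding left singular vectors. Then
$$\Delta\Delta^\top=\int_0^\infty U(u)U(u)^\top du,\qquad u\,U(u)U(u)^\top\preceq\Delta\Delta^\top.$$
Suppose $q(u)\ge1$. If $u\ge b_{q(u)}$, then $U(u)\in\mathcal U_{q(u)}$. Otherwise $b_i>u$ for all $i\le q(u)$. In either case,
$$q(u)\le\frac{64}d\|GU(u)\|_F^2+\#\{i\le\rho:b_i>u\}.$$
Integrating over $u$ gives $\|\Delta\|_F^2\le\frac{64}d\|G\Delta\|_F^2+\sum_{i\le\rho}b_i$. ∎

### A.2 The Relaxation

**Lemma 4.** *The cone $\mathcal C_t$ contains $vv^\top$ for every $k$-sparse $v$. For $\mathcal X=\{X\in\mathcal C_t:\operatorname{tr}X\le1\}$,*
$$\psi_{\mathcal X}(q)\le\varphi(q):=q+Ck\left(\sqrt{\frac{q\log n}t}+\log n\right).$$

*Proof.* Choose a $k$-set containing the support of $v$, and let $T$ be a uniform $t$-subset of it. Write $v_T$ for $v$ with the entries outside $T$ set to zero. Comparing entries gives
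$$\tfrac kt\,\mathbb E[v_Tv_T^\top]=\alpha vv^\top+(1-\alpha)\operatorname{Diag}(vv^\top),$$
which proves the first claim.

Put $B=\Gamma\Gamma^\top-qI$ and $\beta=\max_{|T|=t}\|B_{T\times T}\|$. By (G2) and a union bound over at most $n^t$ sets,
$$\mathbb E\beta\le C\big(\sqrt{qt\log n}+t\log n\big).$$
For $X\in\mathcal X$, the matrices $X_T$ have total trace $\operatorname{tr}X\le1$. Hence
$$\alpha\langle X,B\rangle=\sum_T\langle X_T,B\rangle-(1-\alpha)\langle\operatorname{Diag}(X),B\rangle\le2\beta.$$
Since $1/\alpha\le2k/t$, we obtain $\operatorname{tr}(\Gamma^\top X\Gamma)\le q+4k\beta/t$. ∎

### A.3 Completing the Proof

Write $P=G\Sigma^{1/2}/\sqrt d$, and let $\mathcal X'=\Sigma^{1/2}\mathcal X\Sigma^{1/2}$. The function $F(\Gamma)=\max_{X\in\mathcal X}\operatorname{tr}(\Gamma^\top X\Gamma)$ is convex. Adding an independent term $(\|\Sigma\|I-\Sigma)^{1/2}\Gamma'$ and applying Jensen's inequality gives
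$$\psi_{\mathcal X'}(q)=\mathbb EF(\Sigma^{1/2}\Gamma)\le\|\Sigma\|\,\mathbb EF(\Gamma)\le\|\Sigma\|\varphi(q).$$
Also, $\sum_{q\le2r}\varphi(q)/q\le Cd_t$. Condition on the event of Lemma 1 for $\mathcal X'$ and $\rho=2r$. This event does not depend on $W$, $H$ or $E$.

Let $\tau=\|W\|_F\|H\|$ and $X^*=\|H\|^2WW^\top$. Then $X^*\in\mathcal C_t$ by Lemma 4, $\operatorname{tr}X^*=\tau^2$, and $MM^\top\preceq X^*$. The pair $(X^*,MV)$ is feasible in Algorithm 1, so the optimizer $\hat X$ has trace at most $\tau^2$. If $\tau=0$, then $\hat M=M=0$, so assume $\tau>0$.

The error $\Delta=\hat M-M$ has rank at most $2r$, and
$$\Delta\Delta^\top\preceq2(\hat X+X^*)\in4\tau^2\mathcal X.$$
Since $PM$ has rank at most $r$, the Eckart–Young theorem gives $\|\tilde MVV^\top-\tilde M\|_F\le\eta$. Therefore
$$\|P\Delta\|_F\le\|PZ-\tilde MV\|_F+\|\tilde MVV^\top-\tilde M\|_F+\|E\|_F\le3\eta.$$
Applying Lemma 1 to $\Sigma^{1/2}\Delta/(2\tau)$ yields
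$$\|\Sigma^{1/2}\Delta\|_F^2\le64(3\eta)^2+C\tau^2\|\Sigma\|d_t/d.$$
This proves Theorem 1. ∎

**Sign matrices.** For $\Sigma=I$ and $d\ge Cr$, the same proof works when $G$ has independent uniform $\pm1$ entries. The law of $G$ enters in three places.

- The bound $\mathbb E\sigma_{\min}(GU')\ge\sqrt d-C\sqrt q$ holds because the rows are independent, isotropic and subgaussian [19].
- The expectation in Lemma 2 is at most $\sqrt{\pi/2}$ times its Gaussian value, by Jensen's inequality.
- Both uses of (G1) concern convex functions, so Talagrand's convex concentration inequality [19] applies with a different constant.

## B Proof of Theorem 2

The private rows imply $r\le n$. Since $H$ has full row rank, $y=Ha$ ranges over $\mathbb R^r$. The constraints of the $i$th linear program become
$$P''x=P''Wy,\qquad\phi^\top y=1,\qquad\text{where }\phi_j=\langle P'W_j,P'e_i\rangle.$$
Apply (G2) on the span of $W_j$ and $e_i$. Except with probability $n^{-3}$, we have $|\phi_j-W_{ij}|\le C\sqrt{\log n/d}$ for all $i,j$. Fix such a $P'$.

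Let $S_j$ be the set of private rows of column $j$, and let $L_j=\sum_{i\in S_j}|W_{ij}|\ge4\sqrt k/(5\kappa)$. Fix $l$, and choose $i\in S_l$ with $|W_{il}|\ge L_l/k$. We show that the $i$th program returns a multiple of $W_l$.

*A certificate in the original space.* The assumption on $d$ gives $|\phi_l|\ge|W_{il}|/2$. Hence $\mu=\|W_l\|_1/\phi_l$ satisfies $|\mu|\le3k$. Put $s=\operatorname{sign}(W_l)$, and define
$$b_j=\mu\phi_j-\langle W_j,s\rangle,\qquad u=s+\sum_{j\ne l}\frac{b_j}{L_j}\operatorname{sign}(W_j)_{S_j}.$$
By construction, $W^\top u=\mu\phi$, and $u=s$ on the support of $W_l$.

For $j\ne l$ we have $W_{ij}=0$, so $|\mu\phi_j|\le Ck\sqrt{\log n/d}\le L_j/4$. Regularity gives $|\langle W_j,s\rangle|\le L_j/4$. Thus the entries of $u$ outside the support of $W_l$ have magnitude at most $1/2$. Using $\|W^\top s\|_2^2\le\kappa^2k$,
$$\|u\|_2^2\le k+2\kappa^2\sum_{j\ne l}b_j^2\le C\left(\kappa^4k+\frac{\kappa^2k^2r\log n}d\right)\le\frac{c_1d}{\log n}.\tag{3}$$
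Here $c_1$ can be made arbitrarily small by increasing the constant in the theorem.

*Transfer to the compressed space.* Let $\mathcal S$ be the span of $u$, the columns of $W$, and the coordinate vectors in the support of $W_l$. It has dimension at most $r+k+1$ and is independent of $P''$. By (G1) and (G2), except with probability $e^{-cd}$, we have $\|P''x\|_2\ge\|x\|_2/4$ on $\mathcal S$.

Let $\Pi$ be the projection onto $\mathcal S$. There is a unique $g\in P''\mathcal S$ with $\Pi P''^\top g=u$, and it has $\|g\|_2\le4\|u\|_2$. The vector $g$ depends only on $P''\Pi$. Conditionally on that matrix, each coordinate of $(I-\Pi)P''^\top g$ is a centered Gaussian of variance at most $2\|g\|_2^2/d$. These coordinates vanish on the support of $W_l$. By (3), they all have magnitude below $1/2$, except with probability $n^{-4}$.

Consequently, $v=P''^\top g$ equals $s$ on the support of $W_l$, has entries of magnitude below $1$ elsewhere, and satisfies $W^\top v=\mu\phi$. Every feasible $(x,y)$ has
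$$\langle v,x\rangle=\langle g,P''Wy\rangle=\mu.$$
So $\|x\|_1\ge|\mu|$, and equality requires $x$ to be supported within the support of $W_l$. Equality is attained at $x=W_l/\phi_l$.

Every optimal $x$ therefore lies in $\mathcal S$, where $P''$ is injective, so $x=Wy$. The private rows force $y_j=0$ for $j\ne l$. A union bound over $l$ shows that every column is found with probability at least $1-1/n$.

*No other vector is kept.* Almost surely, $P''$ is injective on the span of $W$ and any $k$ coordinate vectors. A $k$-sparse feasible $x$ thus equals $Wy$ for some $y\ne0$. If $y$ had two non-zero entries, their private rows would give $x$ more than $k$ non-zeros. Hence $\hat W$ equals $W$ up to permutation and scaling. Since $PW$ has full column rank, step 3 recovers $H$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Expand $f$ in the Hermite polynomials $h$ that are orthonormal under $\mathcal Q$. By Cauchy–Schwarz, it suffices to show
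$$\sum_{1\le\deg h\le D}(\mathbb E_{\mathcal P}h)^2\le Cr^2k^2/n.\tag{4}$$

Condition on $M=WH$, which has orthonormal columns. A Hermite polynomial of degree $j$ in $GM$ is a combination of Hermite polynomials of degree $j$ in $G$. The coefficient matrix is the symmetric power $\operatorname{Sym}^j(I_d\otimes M)$. So only terms with equal degrees in the two arguments contribute to (4).

Let $M'=W'H'$ be an independent copy of $M$, and put $A=M^\top M'$. The left side of (4) equals $\sum_{1\le j\le D/2}\mathbb E\,a_j$, where $a_j=\operatorname{tr}\operatorname{Sym}^j(I_d\otimes A)$. These traces have the generating function
$$\sum_{j\ge0}a_jz^j=\det(I-zA)^{-d}=\exp\Big(d\sum_{p\ge1}\frac{z^p}p\operatorname{tr}A^p\Big).$$

The block structure makes $\Lambda=W^\top W'$ diagonal. The matrix $O=H'H^\top$ is uniform orthogonal and independent of $W,W'$. Let $I_0$ be the set of rows used by both $W$ and $W'$, let $\nu=|I_0|$, and let $J$ be the set of blocks meeting $I_0$. Define
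$$\zeta=\Big(\sum_l|\Lambda_{ll}|\Big)\max_{l,l'\in J}|O_{ll'}|,$$
with $\zeta=0$ if $J$ is empty. Expanding the trace gives $|\operatorname{tr}A^p|=|\operatorname{tr}(\Lambda O)^p|\le\zeta^p$. The hypotheses imply $D\le d$, so
$$|a_j|\le\binom{d+j-1}j\zeta^j\le\Big(\frac{2ed}j\Big)^j\zeta^j.$$

Condition on the supports. Put $v=\sum_lW_l$ and $v'=\sum_lW'_l$, so that $\sum_l|\Lambda_{ll}|\le\|v_{I_0}\|_2\|v'_{I_0}\|_2$. Each $W_l$ is a normalized Gaussian vector, whose squared length has mean $k$ and is independent of its direction. Jensen's inequality therefore gives
$$\mathbb E\Big(\sum_l|\Lambda_{ll}|\Big)^j\le\mathbb E\|v_{I_0}\|_2^{2j}\le\mathbb E(\chi^2_\nu/k)^j\le\Big(\frac{\nu+2j}k\Big)^j\le\Big(\frac{2j}k\Big)^je^{\nu/2}.$$
Also, $\mathbb E|O_{ll'}|^j\le(j/r)^{j/2}$ and $|J|\le\nu$. Combining these bounds,
$$\mathbb E|a_j|\le\Big(\frac{4ed\sqrt j}{k\sqrt r}\Big)^j\,\mathbb E[\nu^2e^{\nu/2}]\le2^{-j}\,\mathbb E[e^{2\nu}-1],$$
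where the last step uses $j\le ck^2r/d^2$.

The variable $\nu$ is a sum of independent hypergeometric variables and has mean $r^2k^2/n\le1$. Comparison with sampling with replacement gives $\mathbb Ee^{2\nu}\le\exp(7r^2k^2/n)$. Summing over $j$ proves (4). ∎

### C.2 Proof of Theorem 4

Suppose an algorithm satisfies (1). Set
$$m=r/4,\qquad N=k^3,\qquad s=\lceil m^{(1-\gamma)/2}\rceil,\qquad b=16C_0,\qquad K=1+16b^2.$$
We construct a test for Conjecture 1. In this proof, the constants $c_1,C_1$ may depend on $C_0$.

*Gaussian instances.* We use a rejection kernel from [16]. For $\mu=c/\sqrt{\log n}$, this is a randomized polynomial-time map that sends a fair bit to $N(0,1)$ and the constant $1$ to $N(\mu,1)$, each within total variation distance $O(n^{-3})$.

Apply it to every entry. Up to total variation $o(1)$, the result $Z_0$ is standard Gaussian in the null case. In the planted case it has the additional mean $\mu\mathbf 1_R\mathbf 1_S^\top$, where $|R|=s$ and $|S|=k$.

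For a fresh standard Gaussian $\Gamma$, the two matrices $(Z_0\pm\Gamma)/\sqrt2$ have independent noise. Reserve one, and multiply the other on the left by a uniform orthogonal matrix. In the planted case, its mean becomes $a_0hv^\top$, where $h$ is a uniform unit vector, $v=\mathbf 1_S/\sqrt k$ and $a_0^2=\mu^2sk/2$. Since $a_0^2/d\to\infty$, mixing with fresh noise lets us reduce $a_0$ to $3b\sqrt d$.

Generate $r-1$ independent planted matrices with this same law. Insert the challenge among them at a uniform position $l^*$, and concatenate horizontally. In the planted case this gives
$$Z=\Gamma_1+3b\sqrt d\,F^\top W^\top\in\mathbb R^{m\times n}.$$
Here $\Gamma_1$ is standard Gaussian, the columns $W_l=\mathbf 1_{S_l}/\sqrt k$ have disjoint supports, and $F\in\mathbb R^{r\times m}$ has independent uniform unit rows. The index $l^*$ is independent of $(Z,F,W)$. By (G1) and (G2), the singular values of $F$ lie in $[1/2,4]$ with probability $1-o(1)$.

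*The recovery instance.* Draw standard Gaussian matrices $Y\in\mathbb R^{d\times m}$ and $\Gamma_2\in\mathbb R^{d\times n}$. With probability $1-o(1)$ we have $\|Y\|\le3\sqrt d$, and we set
$$\sqrt d\,P=\frac{YZ}{3\sqrt d}+\Big(I-\frac{YY^\top}{9d}\Big)^{1/2}\Gamma_2,\qquad\tilde M=\frac{bY}{\sqrt d},\qquad\eta=4\sqrt m.$$
In the planted case, $\sqrt d\,P=G+bYF^\top W^\top$, with $G$ standard Gaussian and independent of $(Y,F,W)$. Given $(F,W)$, the matrix $P$ thus has the required law, up to total variation $o(1)$, with
$$I\preceq\Sigma=I+b^2WFF^\top W^\top\preceq KI.$$

Let $H=F(F^\top F)^{-1}$ and $M=WH$. Then $F^\top W^\top M=I_m$, $\|M\|_F\le2\sqrt m$ and $\|W\|_F\|H\|\le4\sqrt m$. Moreover, $\tilde M=PM-GM/\sqrt d$, and the last term has Frobenius norm at most $\eta$ with probability $1-o(1)$.

Run the algorithm, stopping it at its time bound. With probability at least $1/2-o(1)$, (1) gives
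$$\|\hat M-M\|_F^2+b^2\|F^\top W^\top\hat M-I_m\|_F^2\le64C_0^2m.$$
This implies $\|\hat M\|_F\le10C_0\sqrt m$. It also implies, with $S_*=\bigcup_lS_l$,
$$\frac m2\le\operatorname{tr}(F^\top W^\top\hat M)\le\frac1{\sqrt k}\sum_{i\in S_*}\|\hat M^i\|_2.$$

*The test.* Let $L=\{i:\|\hat M^i\|_2\ge1/(16\sqrt k)\}$, and let $L_l$ be its part in block $l$. The bound on $\|\hat M\|_F$ gives $|L|\le C_1rk$. Rows outside $L$ contribute at most $m/4$ to the right side of the last display. By Cauchy–Schwarz, $|L\cap S_*|\ge c_1rk$.

Since $|S_l|=k$, at least a $c_1/2$ fraction of the blocks have $|L_l\cap S_l|\ge c_1k/2$. At most a $c_1/4$ fraction have $|L_l|>4C_1k/c_1$. So, with probability bounded away from zero, $L_{l^*}$ has size $O(k)$ and contains $\Omega(k)$ planted columns.

Accept if some row of the reserved matrix has sum greater than $\sqrt{|L_{l^*}|}\log n$ over the columns in $L_{l^*}$. The noise in that matrix is independent of $L_{l^*}$. In the null case, the test therefore accepts with probability $o(1)$. In the planted case, on the event above, a row in $R$ has mean sum $\Omega(\mu k)\gg\sqrt k\log n$. The test has constant advantage, contradicting Conjecture 1. ∎

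### C.3 Proof of Proposition 1

Given the subspace of Conjecture 2, draw a uniform orthonormal basis $[A,x]$ of it, with $A\in\mathbb R^{n\times\rho}$. Divide the rows into $n/k$ blocks of size $k$. Let $A^{(j)}$ agree with $A$ on block $j$ and vanish elsewhere. Form
$$M=[A^{(1)},\dots,A^{(n/k)},x]\in\mathbb R^{n\times r}.$$
Sample $P$, run the recovery algorithm on $(P,PM)$, and accept if it returns $M$.

In the planted case, almost surely $v=Ay+\lambda x$ with $\lambda\ne0$. Since $A=\sum_jA^{(j)}$, we can write $M=WH$ with $W=[A^{(1)},\dots,A^{(n/k)},v]$ and $H$ invertible. Every column of $W$ is $k$-sparse, so the test accepts with probability at least $1/2$.

In the null case, $x$ is uniform on the unit sphere orthogonal to $A$. The algorithm's input is determined by $(A,P,Px)$. Since $n-\rho-d\ge2$, the conditional law of $x$ given this information almost surely has no atoms. The test accepts with probability zero, which contradicts Conjecture 2. ∎
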